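# A Short Proof of the Regret Bounds for Finite-Horizon Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret of UCBVI-CRL, the algorithm of Gampa, Kondamudi and Lakshmanan for episodic problems with a continuous state space. We do three things. First, we give a short proof of the upper bound that uses no earlier regret theorem and no assumption of unbiased sampling. Second, we prove the $\Omega(T^{2/3})$ lower bound for all algorithms, whether or not they discretize. Third, we show that the prefactors printed in the two original theorems are false. In particular, the discretization term needs an additional factor of the horizon. Our statements correct these prefactors and keep every exponent of $T$.

## I. Introduction

A natural way to learn in a continuous state space is to cut it into $n$ intervals and run a finite-state algorithm on them [3]. Gampa et al. [1] do this with the UCBVI algorithm of Azar et al. [2]. Their Theorem 1 concerns $A$ actions, horizon $H$, and rewards and transitions that are Hölder continuous with parameters $L,\alpha$. Assuming unbiased transition estimates, it states that with probability $1-\delta$ the regret after $T$ steps is at most

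$$5Ln^{-\alpha}T+30L'\sqrt{nAHT}+2500H^2n^2AL'^2+4H\sqrt{TL'},\tag{$*$}$$

where $L'=\ln(5HnAT/\delta)$. (In [1] the letter $L$ also denotes a logarithm. We read it so in the third term, which comes from [2].) Their Theorem 2 states a lower bound $L\sqrt{HA}\,T^{2/3}$ for algorithms that discretize.

**Neither statement is true as printed**, as Remarks 3 and 4 show. We prove $(*)$ for the same algorithm, with the first term multiplied by $H$, a factor that is necessary up to a constant. The constants 30 and 2500 are kept, while the fourth term and the unbiasedness assumption are removed. If the Hölder constant of the transitions is at most $L/H$, we obtain $(*)$ with no correction.

The proof in [1] passes the statistical work to Theorem 2 of [2]. In the detailed account of Drago et al. [4], that theorem takes three bounds on the empirical kernel, eight families of martingale inequalities, and a separation of typical from atypical episodes. It also derives optimism from earlier regret bounds by induction. Later analyses [5], [6], [7] change the bonus. To our knowledge the simplest is that of Lee and Oh [6], which uses six high-probability events and a relaxed form of optimism. All of these concern finite MDPs, whereas the sequence of visited intervals need not be Markov.

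Our proof compares the algorithm with the value function obtained from the *worst* state in each interval. The algorithm is exactly optimistic for this function, however the states are sampled inside the intervals. One elementary inequality then controls every transition estimate. The only other probabilistic step is Markov's inequality for two sums of reciprocal visit counts.

Several ingredients are borrowed. Taking the worst case within a block comes from bounded-parameter MDPs [8], and Lemma 2 is a betting argument in the style of [9]. The recursion that loses a factor $1+O(1/H)$ per step is from [2]. Lemma 4 is a form of the monotonicity argument of [5]; see also the stability lemma of [7]. Separating variances from counts with a fixed weight, and summing them with a quadratic potential, follows [6]. A discretization term with the correct factor $H$ appears, for another algorithm, in [10].

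The lower bound combines the two-state chain of [11], the bump construction of [12] and the averaging argument of [13]. Its exponent is already known for all algorithms in related Lipschitz models [14], [15].

## II. Terminology and Problem Definition

The MDP has state space $[0,1]$, actions $[A]=\{1,\dots,A\}$, a known mean reward $r(s,a)\in[0,1]$ and an unknown transition kernel $p$. We write $p_{s,a}f=\int f(s')\,p(ds'|s,a)$.

**Assumption 1.** For all $s,s',a$, we have $|r(s,a)-r(s',a)|\le L|s-s'|^\alpha$.

**Assumption 2.** For all $s,s',a$, we have $\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L_p|s-s'|^\alpha$.

The setting of [1] is $L_p=L$.

There are $K$ episodes of $H$ steps, and $T=KH$. Before episode $k$ the learner chooses a policy $\pi_k:[0,1]\times[H]\to[A]$. It then receives an arbitrary initial state and observes $s_{k,1},a_{k,1},\dots,a_{k,H},s_{k,H+1}$. Let $V_1^\pi(s)$ be the expected total reward of $\pi$ from $s$, let $V_1^*=\sup_\pi V_1^\pi$, and put

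$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

We denote by $\mathbb E_k$ expectation given the earlier episodes and $s_{k,1}$.

Divide $[0,1]$ into $n$ equal intervals. The letters $x,y$ denote intervals, and $x_{k,h}$ is the one containing $s_{k,h}$. A function of intervals is also viewed as a step function of states. Let $r^{agg}(x,a)=n\int_x r(s,a)\,ds$, and set

$$\varepsilon_r=Ln^{-\alpha},\qquad \varepsilon=L_pn^{-\alpha},\qquad \ell=\ln(5nAT/\delta),$$

where $0<\delta<1$. For $s,s'\in x$ and $0\le f\le c$, the assumptions give

$$|r(s,a)-r^{agg}(x,a)|\le\varepsilon_r,\qquad |p_{s,a}f-p_{s',a}f|\le c\,\varepsilon/2.\tag{1}$$

## III. Algorithm

We recall UCBVI-CRL. Let $N=N_k(x,a)$ count the visits to $(x,a)$ before episode $k$. Let $\hat P$ be the empirical distribution of the intervals that followed these visits, and let $\hat\sigma(f)$ be the standard deviation of $f$ under $\hat P$.

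Start from $Q_{0,h}=H$ and $V_{k,H+1}=0$. Before episode $k$, compute for $h=H,\dots,1$

$$Q_{k,h}(x,a)=\min\big\{Q_{k-1,h}(x,a),\ H,\ r^{agg}(x,a)+\hat PV_{k,h+1}+b\big\}\tag{2}$$

and $V_{k,h}(x)=\max_aQ_{k,h}(x,a)$. If $N=0$, set $Q_{k,h}(x,a)=H$ instead. The policy $\pi_k$ is greedy for $Q_{k,h}$, with ties broken by a fixed rule.

### A. Bonus

For $h\le H+1$, let $N'_{k,h}(y)$ count the episodes $i<k$ with $x_{i,h}=y$. The bonus in (2) is

$$b=\hat\sigma(V_{k,h+1})\sqrt{\frac{8\ell}N}+\frac{14H\ell}{3N}+\sqrt{\frac{8\hat Pg_{k,h+1}}N},\qquad g_{k,h}(y)=\min\Big\{\frac{100H^3n^2A\ell^2}{N'_{k,h}(y)},H^2\Big\},$$

with $g_{k,h}(y)=H^2$ when the count is zero.

## IV. Results

Define deterministic functions by $U_{H+1}=0$ and

$$\mu_h(x,a)=\inf_{s\in x}p_{s,a}U_{h+1},\qquad U_h(x)=\max_a\big(r^{agg}(x,a)+\mu_h(x,a)\big).$$

Then $0\le\mu_h(x,a)\le U_h(x)\le H-h+1$, and

$$\mathrm{gap}_h(x,a):=U_h(x)-r^{agg}(x,a)-\mu_h(x,a)\ge0.$$

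We split the regret as $\Delta_{error}+\Delta_{agg}$, where

$$\Delta_{agg}=\sum_{k=1}^K\mathbb E_k\sum_{h=1}^H\mathrm{gap}_h(x_{k,h},a_{k,h})$$

and $\Delta_{error}$ is the remainder.

### A. Bounding $\Delta_{error}$

**Lemma 1.** $\Delta_{error}\le(2\varepsilon_r+H\varepsilon/4)\,T$.

*Proof.* For $s\in x$, (1) gives

$$-\varepsilon_r-(H-h)\varepsilon/2\ \le\ U_h(x)-r(s,a)-p_{s,a}U_{h+1}-\mathrm{gap}_h(x,a)\ \le\ \varepsilon_r.$$

Sum this along an episode of any policy $\pi$ started at $s$, and take expectations:

$$-H\varepsilon_r-H^2\varepsilon/4\ \le\ U_1(s)-V_1^\pi(s)-\mathbb E_\pi\sum_h\mathrm{gap}_h\ \le\ H\varepsilon_r.$$

The gaps are nonnegative, so the left inequality gives $V_1^*\le U_1+H\varepsilon_r+H^2\varepsilon/4$. Add the right inequality for $\pi=\pi_k$ and sum over $k$. ∎

### B. Bounding the Estimation Error

We use Ville's inequality: a nonnegative supermartingale starting at 1 ever exceeds $e^t$ with probability at most $e^{-t}$.

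**Lemma 2.** Fix $(x,a)$, a function $f$ from intervals to $[0,1]$, and numbers $m\ge2$ and $t>0$. With probability at least $1-e^{-t}$, in every episode with $N>0$,

$$\hat Pf\le\sup_{s\in x}p_{s,a}f+\frac54\Big(\frac{\hat\sigma^2(f)}m+\frac{mt}N\Big).$$

*Proof.* Call the supremum $c$, and let $y_1,y_2,\dots$ be the intervals that follow the visits to $(x,a)$. The running product of the factors $1+(f(y_i)-c)/m$ is a nonnegative supermartingale. Suppose it never exceeds $e^t$.

Fix an episode and put $d=\hat Pf-c$. We may assume $d>0$. The $i$-th factor equals $(1+d/m)(1+z_i)$, where $z_i=(f(y_i)-\hat Pf)/(m+d)$. The numbers $z_1,\dots,z_N$ sum to zero and satisfy $|z_i|\le\frac12$. Now $\ln(1+z)\ge z-z^2$ on $[-\frac12,\frac12]$, and $\ln(1+z)\ge\frac45z$ on $[0,\frac12]$. Taking the logarithm of the product therefore gives

$$\frac tN\ge\frac{4d}{5m}-\frac{\hat\sigma^2(f)}{m^2},$$

which is the claim. ∎

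The regret never exceeds $T$, so for the upper bound we may assume

$$T\ge2500H^2n^2A\ell^2.\tag{3}$$

Put $\gamma=1-\frac1{4H}$. When $k,h,x,a$ are fixed, we write $\mu=\mu_h(x,a)$. A function written without indices is taken at step $h+1$, so that $U=U_{h+1}$, $V=V_{k,h+1}$, and so on.

**Lemma 3.** With probability at least $1-3\delta/5$, for all $k,h,x,a$ with $N>0$,

$$-w\le\hat PU-\mu\le w+\frac{H\varepsilon}2,\qquad w:=\frac52\Big(\hat\sigma(U)\sqrt{\frac\ell N}+\frac{H\ell}N\Big),\tag{4}$$

and, for all $s\in x$ and all functions $f$ from intervals to $[0,1]$,

$$\gamma\hat Pf\le p_{s,a}f+\frac\varepsilon2+\frac{7Hn\ell}N.\tag{5}$$

*Proof.* Apply Lemma 2 to $U/H$ and $1-U/H$, with $t=\ell$ and each integer $2\le m\le\lceil\sqrt T\rceil$. Selecting $m=\max\{2,\lceil\hat\sigma(f)\sqrt{N/\ell}\,\rceil\}$ and using (1) gives (4).

Next apply Lemma 2 to the $2^n$ indicator functions, with $t=n\ell$ and $m=5H$. An indicator satisfies $\hat\sigma^2(f)\le\hat Pf$, so (5) holds for it by (1). Every other $f$ is a convex combination of indicators.

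Since $H\le\sqrt T$, the failure probabilities sum to at most

$$nA\big(2H\sqrt T\,e^{-\ell}+(2e^{-\ell})^n\big)\le3nATe^{-\ell}=3\delta/5.\qquad∎$$

### C. Bounding One Step

In this subsection we work on the event of Lemma 3. Put $D_{k,h}=V_{k,h}-U_h$.

**Lemma 4.** For all $k,h$, we have $0\le D_{k,h}\le H$.

*Proof.* The upper bound is clear. For the lower bound we prove $Q_{k,h}\ge r^{agg}+\mu_h$ by induction, forward in $k$ and backward in $h$. Only the third entry of (2) needs checking. Since $\hat\sigma$ is a seminorm and $0\le D\le H$ by induction,

$$|\hat\sigma(V)-\hat\sigma(U)|\le\hat\sigma(D)\le\sqrt{H\hat PD}.\tag{6}$$

By (6) and the AM–GM inequality,

$$w\le\frac52\hat\sigma(V)\sqrt{\frac\ell N}+\hat PD+\Big(\frac{25}{16}+\frac52\Big)\frac{H\ell}N\le\hat PD+b.$$

Hence $\hat PV+b\ge\hat PU+w\ge\mu$ by (4). ∎

Now set

$$\lambda=3\ell\sqrt{\frac{nA}{HT}},\qquad\beta=\frac{9\ell}\lambda+50H^2n\ell,\qquad G_{k,h}=\frac{g_{k,h}}{10H^2n\ell}.$$

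Then $\lambda H\le0.06$ by (3), and $G_{k,h}\le0.1$. The mediant inequality $\min\{a/b,c/d\}\le(a+c)/(b+d)$ also gives

$$G_{k,h}(y)\le\frac{11HnA\ell}{N'_{k,h}(y)+1}.\tag{7}$$

**Lemma 5.** For all $k,h$, all $s\in x$, and $a=\pi_k(s,h)$,

$$\gamma^2\big(D_{k,h}(x)+\mathrm{gap}_h(x,a)\big)\le p_{s,a}\big[D+\lambda(U-\mu)^2+G\big]+\frac54H\varepsilon+\frac\beta{N+H}.\tag{8}$$

*Proof.* Because $a$ is greedy,

$$\Gamma:=D_{k,h}(x)+\mathrm{gap}_h(x,a)=Q_{k,h}(x,a)-r^{agg}(x,a)-\mu\le H.$$

This settles the case $N=0$. For $N>0$, (2) and (4) give $\Gamma\le\hat PD+b+w+H\varepsilon/2$. Use (6), and then AM–GM on each square root:

$$\begin{aligned}b+w&\le6\hat\sigma(U)\sqrt{\frac\ell N}+\sqrt{\frac{8H\ell\,\hat PD}N}+\sqrt{\frac{8\hat Pg}N}+\frac{8H\ell}N\\&\le\lambda\hat\sigma^2(U)+\frac{\hat PD}{4H}+\hat PG+\frac{9\ell/\lambda+8H^2\ell+20H^2n\ell+8H\ell}N.\end{aligned}$$

Since $\hat\sigma^2(U)\le\hat P[(U-\mu)^2]$, it follows that

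$$\Gamma\le\hat PF+\frac{H\varepsilon}2+\frac{9\ell/\lambda+36H^2n\ell}N,\qquad F:=\Big(1+\frac1{4H}\Big)D+\lambda(U-\mu)^2+G.$$

Here $0\le F\le\frac32H$, so (5) gives $\gamma\hat PF\le p_{s,a}F+\frac34H\varepsilon+11H^2n\ell/N$.

Multiply the bound on $\Gamma$ by $\gamma^2$ and use $\gamma(1+\frac1{4H})\le1$. This proves (8) with $(\beta-H^2)/N$ as its last term. As $\Gamma\le H$, that term may be replaced by $\min\{(\beta-H^2)/N,\ H^2/H\}\le\beta/(N+H)$. ∎

## V. Upper Bound on Regret

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, UCBVI-CRL satisfies

$$\mathrm{Regret}(K)\le(2L+3HL_p)\,n^{-\alpha}T+30\ell\sqrt{nAHT}+2500H^2n^2A\ell^2.$$

For $L_p=L$, the first term is at most $5HLn^{-\alpha}T$.

*Proof.* Assume (3) and the event of Lemma 3. We first sum the error terms of (8).

*The squares.* For $s\in x$, we have $\mu\le U_h(x)\le H$ and $0\le p_{s,a}U-\mu\le H\varepsilon/2$. Therefore

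$$\begin{aligned}p_{s,a}[(U-\mu)^2]&=p_{s,a}[(H-U)^2]-(H-\mu)^2+2(H-\mu)(p_{s,a}U-\mu)\\&\le p_{s,a}[(H-U_{h+1})^2]-(H-U_h(x))^2+H^2\varepsilon.\end{aligned}$$

Over one episode this telescopes in expectation to at most $H^2+H^3\varepsilon$.

*The counts.* Define random variables in $[0,1]$ by

$$X_k=\sum_{h=1}^H\frac1{N_k(x_{k,h},a_{k,h})+H},\qquad Y_k=\frac1H\sum_{h=2}^{H+1}\frac1{N'_{k,h}(x_{k,h})+1}.$$

At the $j$-th visit to a pair $(x,a)$ we have $N_k(x,a)+H\ge j$. Hence $\sum_kX_k\le nA(1+\ln T)\le nA\ell$. In the same way $\sum_kY_k\le n\ell$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_ke^{-X_k}\le e^{-\mathbb E_kX_k/2}$. Thus $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ has mean at most 1, and likewise for $Y_k$. By Markov's inequality, except with probability $2e^{-\ell}\le2\delta/5$,

$$\sum_k\mathbb E_kX_k\le4nA\ell,\qquad\sum_k\mathbb E_kY_k\le4n\ell.\tag{9}$$

*The sum.* Inequality (8) holds at every state and involves only data from before episode $k$. We may therefore average it over the trajectory of $\pi_k$. Multiply it by $\gamma^{2(H-h)}$ and sum over $h$. The terms in $D$ cancel, except for $D_{k,1}\ge0$ on the left and $D_{k,H+1}=0$ on the right. Using $\gamma^{2H}\ge\frac12$ and (7), we get

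$$\frac12\,\mathbb E_k\sum_h\mathrm{gap}_h\le\lambda(H^2+H^3\varepsilon)+\frac54H^2\varepsilon+\beta\,\mathbb E_kX_k+11H^2nA\ell\,\mathbb E_kY_k.$$

Sum over $k$, and use (9) and $\lambda H\le0.06$:

$$\Delta_{agg}\le2.62H\varepsilon T+2\lambda HT+\frac{72nA\ell^2}\lambda+488H^2n^2A\ell^2.$$

The two middle terms add up to $(6+24)\ell\sqrt{nAHT}$. Adding Lemma 1 finishes the proof. ∎

**Corollary 1.** Let $0<\alpha\le1$, and fix $L,L_p,H,A$. With $n=\lceil T^{1/(2+\alpha)}\rceil$ the regret is $\tilde O(T^{2/(2+\alpha)})$. In the Lipschitz case this is $\tilde O(T^{2/3})$.

**Remark 1.** We have $\ell\le L'$. So when $L_p\le L/H$, Theorem 1 implies $(*)$ without correction. This covers transitions that do not depend on the current state, as in the one-dimensional experiment of [1].

**Remark 2.** The proof uses the partition only through (1) and the number of its cells. On $[0,1]^d$ with $n^d$ cubes it therefore gives $\tilde O(T^{2d/(2d+\alpha)})$ for $\alpha\le1$. With $\varepsilon_r=\varepsilon=0$ it is a complete analysis of the algorithm on a finite MDP.

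## VI. Lower Bounds

In this section $\alpha=1$, $L_p=L$, and $A,H\ge2$. Put

$$\rho=\min\{L/4,\ 1-1/H\},\qquad B=\frac1{1-\rho}\le H.$$

Let $\nu$ and $\nu'$ be uniform on $[0,\frac14]$ and $[\frac34,1]$ respectively. Let $u$ equal 1 on the first set and 0 on the second, and be linear in between.

Split $[0,\frac14]$ into $M$ equal bins. On each bin let $\phi$ be the tent with slopes $\pm L/2$ that vanishes at the endpoints, and put $\phi=0$ elsewhere. The tents have height $\kappa=L/(16M)$, so $\int\phi\,d\nu=\kappa/2$. We require $\kappa\le1/(4B)$.

For $\theta\in\{0,\dots,A\}^M$, write $\theta(s)=\theta_j$ on bin $j$ and $\theta(s)=1$ outside the bins. Define

$$r(s,a)=\rho u(s),\qquad p(\cdot|s,a)=q\nu+(1-q)\nu',\qquad q=\frac{1-\rho}2+\rho u(s)+\phi(s)\mathbb 1\{a=\theta(s)\}.$$

Here $0<q\le1-\frac1{4B}$. Both $q$ and $r$ are $L/2$-Lipschitz in $s$, so Assumptions 1 and 2 hold. Each episode starts with an independent draw from $\nu$.

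**Lemma 6.** Let $\theta\in[A]^M$. For a policy $\pi$, put $e_h=\int\phi(s)\mathbb 1\{\pi(s,h)\ne\theta(s)\}\,\nu(ds)$. Then

$$\int(V_1^*-V_1^\pi)\,d\nu\ge\sum_{h=1}^Hc_he_h,\qquad c_h:=\frac{\rho B}2(1-\rho^{H-h}),$$

and $\sum_hc_h\ge\rho BH/8$.

*Proof.* The state at step $h$ has law $z_h\nu+(1-z_h)\nu'$, where $z_1=1$ and

$$z_{h+1}=\frac{1-\rho}2+z_h\Big(\rho+\frac\kappa2-e_h\Big).$$

Since $e_h\le\kappa/2$, induction gives $z_h\ge\frac12$.

Let $z_h^*$ be the corresponding sequence for the policy $\theta(s)$, whose errors are zero. By induction, $z^*_{h+1}-z_{h+1}\ge\rho(z_h^*-z_h)+e_h/2\ge0$. The expected returns differ by $\rho\sum_{h\le H}(z_h^*-z_h)$, and unrolling the recursion gives the first claim.

For the second, use $\rho\le1-1/H$:

$$\sum_{i=0}^{H-1}(1-\rho^i)\ge\sum_{i=0}^{H-1}\big(1-(1-1/H)^i\big)=H(1-1/H)^H\ge H/4.\qquad∎$$

**Theorem 2.** Let $L>0$ and $T=KH\ge A\max\{LH^2,L^{-2}\}$. For every algorithm, possibly randomized, some MDP in the family above has

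$$\mathbb E\,\mathrm{Regret}(K)\ge\frac\rho{1400}(LAB^2)^{1/3}\,T^{2/3}.$$

For $L\ge4$, the right side is at least $(LAH^2)^{1/3}T^{2/3}/2800$.

*Proof.* Take $M=\lceil(BL^2T/A)^{1/3}\rceil$. The condition on $T$ gives

$$\frac1{32}\Big(\frac{LA}{BT}\Big)^{1/3}\le\kappa\le\frac1{16}\Big(\frac{LA}{BT}\Big)^{1/3}\le\frac1{4B}.$$

Draw $\theta$ uniformly from $[A]^M$. Fix a bin $j$ and the other coordinates of $\theta$. For $0\le a\le A$, let $\mathbb P_a$ be the law of the whole interaction when $\theta_j=a$.

The transitions under $\mathbb P_0$ and $\mathbb P_a$ differ only when action $a$ is played in bin $j$. There their Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, which is at most $\kappa^2/(q(1-q))\le8B\kappa^2$. The expected number of visits to bin $j$ is at most $T/M$. The chain rule therefore gives

$$\sum_{a=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{8B\kappa^2T}M\le\frac A{32}.$$

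Pinsker's inequality states that $|\mathbb P(E)-\mathbb Q(E)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2}$ for every event $E$. Together with concavity of the square root, it yields, for every fixed $s$ in bin $j$ and all $k,h$,

$$\frac1A\sum_{a=1}^A\mathbb P_a\big(\pi_k(s,h)=a\big)\le\frac1A+\frac18\le\frac58.$$

So the errors of each $\pi_k$ satisfy $\mathbb E\,e_h\ge3\kappa/16$. By Lemma 6, the expected regret averaged over $\theta$ is at least $3\kappa\rho BT/128$. Inserting the lower bound on $\kappa$ proves the theorem. ∎

**Remark 3 (the factor $H$ in Theorem 1 is necessary).** Take $L=4$, $A=2$, $H$ even, $n=2H$, $M=H$ and $\theta=(1,2,1,2,\dots)$. Then $B=H$ and $\kappa=1/(4H)=1/(2n)$.

The initial density and all transition densities are constant on each of the $n$ intervals. Given the history of intervals and actions of UCBVI-CRL, the current state is thus uniform in its interval. Each observed transition then has exactly the interval-averaged law used in [1], so the sampling is unbiased.

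Each interval in $[0,\frac14]$ contains two bins with different values of $\theta$. Any policy that is constant on intervals therefore has $e_h=\kappa/4$, and Lemma 6 gives

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{(H-1)T}{64n}.$$

With $\delta=1/T$, the bound $(*)$ would give $\mathbb E\,\mathrm{Regret}(K)\le20T/n+o(T)$. This is false for $H=2000$ and large $T$.

**Remark 4 (the printed lower bound).** Theorem 2 of [1] asserts regret at least $L\sqrt{HA}\,T^{2/3}$ for all $T\ge A$. Fix $L$ and $H$, and let $T=A$ tend to infinity through multiples of $H$. The asserted bound grows like $T^{7/6}$, while regret is at most $T$. So the statement fails even with a constant factor inserted. Our Theorem 2 recovers it, up to an absolute constant, when $L\ge4$, $H\ge L^4A$ and $T\ge LAH^2$.

## VII. Conclusion

We analyzed UCBVI-CRL by comparing it with the worst state in each interval. The upper bound then follows from one concentration inequality for the transitions, a one-step estimate and a telescoping sum, with no unbiasedness assumption. One family of MDPs shows that the factor $H$ in the discretization term is needed and that no algorithm improves on the exponent $2/3$ in the Lipschitz case. Our upper and lower bounds still differ in their dependence on $H$ and $L$, and by logarithmic factors.
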